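# When Can Every Coupon Be Spent? Equilibria of Random Public Good Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalota, Qi, Pavone and Ye price public spaces through a Fisher market in which each agent uses at most one good of each resource *type*. Their equilibrium requires every budget to be spent, and their existence theorem needs a good with no physical constraint. Their numerical experiment has no such good. We ask when random markets of the form used in that experiment have an equilibrium. There are $n$ agents and $T$ types, each type has two goods of capacity $n/2$, and utilities are i.i.d. from a sufficiently regular law, such as the uniform law. With distinct budgets and the dimensions of the experiment, an equilibrium exists with probability below $10^{-9}$. With equal budgets and $T$ at most polynomial in $n$, we find a sharp transition at $T=2n\ln n$. Below it, with high probability, all market clearing prices leave polynomially many agents with unspent budget. Above it, some market clearing prices leave only polylogarithmically many. An exact equilibrium exists with high probability once $T\ge n\ln^C n$, for a constant $C$.

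## 1 Introduction

A city that limits attendance at its parks, beaches and stores can ration access with coupons. Jalota, Qi, Pavone and Ye [1] model this by grouping goods into resource *types*, such as the parks of a neighborhood or the time slots of one day. Given prices $p\ge0$ and a budget $w_i>0$, agent $i$ solves the individual optimization problem (**IOP**)

$$\max_{x_i\ge 0}\ \sum_j u_{ij}x_{ij}\quad\text{s.t.}\quad p^\top x_i\le w_i,\qquad \sum_{j\in t}x_{ij}\le 1\ \text{ for every type } t .$$

**Definition 1.** Prices and bundles form an *equilibrium with slack* if every bundle solves **IOP** and every good is sold to capacity. Agent $i$ has *leftover* if $p^\top x_i<w_i$. An *equilibrium* is an equilibrium with slack in which nobody has leftover.

The last notion is the one used in [1]. Every fixed point of the budget perturbed social problem **BP-SOP** of [1] is such an equilibrium. So when none exists, the fixed point scheme proposed there has no fixed point to find.

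The existence theorem of [1] assumes an unconstrained good that absorbs spare coupons. The experiment of [1] has none. It has 200 agents with random utilities and budgets, and three types with two goods of capacity 100 each. An agent who happens to like the unpopular goods may then have nothing to spend coupons on. Adding types, for instance by letting one budget cover more days, should average this luck away. We therefore ask:

> *How many resource types must a budget cover before a random market has an equilibrium?*

### 1.1 Our Contributions

We keep the form of the experiment, with two goods of capacity $n/2$ per type and i.i.d. utilities as specified in Section 2.1.

- **Unequal budgets.** With distinct budgets, a market of the size in [1] almost never has an equilibrium. With i.i.d. non-constant budgets of finite mean, exponentially many types are necessary (Proposition 1).
- **A sharp transition.** With equal budgets and $T\le(2-\varepsilon)n\ln n$, every equilibrium with slack has polynomially many agents with leftover (Theorem 1). For polynomially bounded $T\ge(2+\varepsilon)n\ln n$, some equilibrium with slack has only polylogarithmically many (Theorem 2).
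- **Existence without an unconstrained good.** With equal budgets and polynomially bounded $T\ge n\ln^Cn$, an exact equilibrium exists (Theorem 3).

The three theorems hold with high probability. We do not settle exact existence between $(2+\varepsilon)n\ln n$ and $n\ln^Cn$.

### 1.2 Related Work

The closest results are those of [1] and its sequel [2]. They give small markets without equilibria, and their sufficient conditions for existence require an unconstrained good. Allowing leftover goes back to Hylland and Zeckhauser [3] and Mas-Colell [4], and [5] extends it to general constraints. These existence theorems do not count the agents with leftover. Recent work on constrained markets concerns worst-case approximation and complexity [6, 7]. Thresholds under random utilities are known for envy-free allocations of indivisible goods [8, 9]. There the obstacle is indivisibility, whereas here it is satiation.

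The constant $2$ arises from the same calculation as the storage capacity of a Hopfield memory [10]. Our task is to show that this calculation governs the market. Clearing prices are sample medians, so their linear approximation has a rough error of Bahadur type [11], and this error is too large to ignore. We control it by exposing the utilities at successively finer scales, in the spirit of dyadic couplings [12]. One step uses the split into compressible and spread vectors from random matrix theory [13].

Section 2 reformulates the market and treats unequal budgets. Section 3 treats equal budgets, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Properties of the Random Market

### 2.1 Modelling Framework

The number $n$ of agents is even. Type $t\in[T]$ has goods $t+$ and $t-$, each of capacity $n/2$. The utilities $u_{it\pm}$ are positive and i.i.d., and **we assume that $u_{it+}-u_{it-}$ has a Lipschitz density**. Uniform and exponential utilities qualify. Budgets are fixed or independent of the utilities.

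The density of a difference of i.i.d. variables is even and maximal at $0$. Let $\delta_{it}$ be $u_{it+}-u_{it-}$, rescaled so that its density at $0$ is $1/(2n)$. Put $\Psi(x)=n(2\Pr[\delta_{it}\le x]-1)$. Then $\Psi$ is odd, $\Psi(\delta_{it})$ is uniform on $[-n,n]$, and

$$1-O(|x|/n)\le\Psi'(x)\le1,\qquad |\Psi(x)-x|=O(x^2/n).\tag{1}$$

The matrix $\chi_{it}=\operatorname{sign}\delta_{it}$ records favorites. Its column sum $S_t=\sum_i\chi_{it}$ is the imbalance in type $t$. We describe an outcome by

$$d_t=p_{t+}-p_{t-},\qquad y_{it}=x_{it+}-x_{it-},\qquad r=yd,\qquad a=\chi d .$$

**Definition 2.** A triple $(\beta,d,y)\in\mathbb R^n\times\mathbb R^T\times[-1,1]^{n\times T}$ is *compatible* if $y_{it}=\operatorname{sign}(\delta_{it}-\beta_id_t)$ whenever $\delta_{it}\ne\beta_id_t$.

Replacing $(\beta,d)$ by $(\beta/m,md)$ with $m>0$ preserves compatibility.

**Lemma 1.** *(a) An equilibrium with slack gives a compatible triple with $\beta\ge0$ and $y^\top\mathbf 1=0$. Agent $i$ spends $\bar p+r_i/2$, where $\bar p=\frac12\sum_t(p_{t+}+p_{t-})$. Moreover $\sum_ir_i=0$ and $r_i\le a_i$. An agent with leftover has $\beta_i=0$ and $r_i=a_i$.*

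*(b) Let budgets be equal. Take a compatible triple with $\beta\ge0$, $d\neq0$ and $y^\top\mathbf 1=0$, such that $r_i=\max_kr_k$ whenever $\beta_i>0$. It gives an equilibrium with slack in which exactly the agents with $r_i<\max_kr_k$ have leftover.*

### 2.2 Unequal Budgets Rarely Admit an Equilibrium

**Proposition 1.** *(a) If $n=200$, $T=3$ and the budgets are distinct, an equilibrium exists with probability below $10^{-9}$.*

*(b) Let $\bar w$ be the mean budget and $q_i=\max(w_i/\bar w-1,0)$. An equilibrium exists with probability at most $2Te^{-\|q\|^2/2}$.*

For i.i.d. non-constant budgets of finite mean, $\|q\|^2=\Omega(n)$ with high probability, so $e^{\Omega(n)}$ types are necessary. The distributions used in [1] are not specified there, so we make no claim about the instance behind its convergence plot.

## 3 The Transition under Equal Budgets

All budgets are now equal. Fix $\varepsilon\in(0,1)$ and $\kappa>1$, and let $n\to\infty$. We write *w.h.p.* for probability $1-o(1)$ and *w.o.p.* for probability $1-n^{-\omega(1)}$.

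Put $\ell=\ln n$. Both $A\lesssim B$ and $A=\tilde O(B)$ hide a factor $\ell^{O(1)}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Lemmas 2–6 assume $n/\ell^2\le T\le n^\kappa$. Lemmas 2–5 do not need $n$ to be even.

### 3.1 A Reference Outcome

To first order, price gaps are proportional to the imbalances $S_t$. The multiplier that makes agent $i$ spend the average amount is then about

$$b_i=n\langle\chi_i,S\rangle/\|S\|^2 .$$

The agent's own contribution to $\langle\chi_i,S\rangle$ is $T$, and everyone else contributes noise of size $\sqrt{nT}$. A negative $b_i$ suggests that the agent's favorites are too cheap to exhaust the budget.

**Lemma 2.** *There is $\eta=\eta(\varepsilon)>0$ with the following properties. If $T\ge(2+\varepsilon)n\ell$, then $\min_ib_i\ge2\eta$ w.h.p., and this holds w.o.p. if $T\ge n\ell^3$. If $T\le(2-\varepsilon)n\ell$, then w.h.p. at least $n^{2\varepsilon/15}$ agents have $b_i\le-2\eta$.*

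The prices $S$ miss each capacity by about $n^{1/4}$. A correction of that size could in principle change the sign of about $\sqrt n$ multipliers. We therefore build a much more accurate outcome, in which multipliers may be negative.

**Lemma 3.** *W.o.p. there is a compatible triple $(\beta^*,d^*,y^*)$, determined by the utilities, with $\sum_i\beta_i^*=n$ and nonzero gaps $\gamma_{it}=\delta_{it}-\beta_i^*d_t^*$, such that:*

- **(R1)** $\|\beta^*-b\|_\infty=o(1)$, $\ \|\beta^*\|_\infty\lesssim1$, $\ \|d^*\|_\infty\lesssim\sqrt n$, *and* $\|d^*-S\|\lesssim n^{1/4}\sqrt T$.
- **(R2)** *The residuals $c^*=y^{*\top}\mathbf 1$ and $r^*=y^*d^*$ satisfy $\|c^*\|\lesssim\sqrt T$ and $\|r^*\|\lesssim T$.*
- **(R3)** *$y^*$ differs from $\chi$ in $\lesssim\sqrt n$ entries per column and $\lesssim T/\sqrt n$ entries per row. Also $\|y^*\|\lesssim\sqrt T$ and $\|c^*\|_\infty\lesssim\sqrt n$.*
- **(R4)** *For every $h\ge0$, the number of entries with $|\gamma_{it}|\le h$ is $\lesssim h+1$ in each column. In each rectangle $A\times K$ it is $\lesssim|A||K|(h+1)/n+|A|+|K|$.*
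- **(R5)** *For some $L_0\lesssim1$, the following holds for all $h\in[L_0,n]$ and $\sigma=\pm1$. Each column has $\gtrsim h$ entries with $\beta_i^*\ge\frac12$ and $0<\sigma\gamma_{it}\le h$. Each row has $\gtrsim hT/n$ entries with $|d_t^*|\ge\sqrt n/2$ and $0<\sigma\operatorname{sign}(d_t^*)\gamma_{it}\le h$.*

### 3.2 Stability of Market Clearing Prices

For a compatible triple write

$$\Delta\beta=\beta-\beta^*,\quad\Delta d=d-d^*,\quad X=\|\Delta\beta\|,\quad Y=\|\Delta d\|/\sqrt T .$$

The next two lemmas hold w.o.p. for all compatible triples simultaneously.

**Lemma 4.** *If $Y\le n^{0.49}$ and $\langle\Delta\beta,r\rangle\ge-TXR$ for some $R\ge0$, then $\min(X,\sqrt n)\lesssim1+Y+R$.*

**Lemma 5.** *If $\beta\ge0$, $\sum_i\beta_i=n$, $\|y^\top\mathbf 1\|_\infty\le1$ and $X\le n^{0.49}$, then $Y\lesssim(1+X)^{0.98}$.*

Since $0.98<1$, these lemmas together show that a solution that is moderately close to the reference is very close to it. Distant solutions are excluded separately.

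**Lemma 6.** *Let $T\le2n\ell$. W.o.p., every equilibrium with slack in which at most $n^{0.1}$ agents have leftover satisfies $\|md-S\|^2\lesssim n^{1.96}$ for some $m>0$.*

### 3.3 Existence and Non-Existence of Equilibria

**Theorem 1.** *If $1\le T\le(2-\varepsilon)n\ln n$, then w.h.p. every equilibrium with slack has at least $n^{\varepsilon/15}$ agents with leftover. In particular, no equilibrium exists.*

*Proof sketch.* If only $v$ agents have leftover, Lemmas 4–6 give $X^2\lesssim1+v$. But $\beta\ge0$, while many coordinates of $\beta^*$ are below $-\eta$. ∎

**Theorem 2.** *There is a constant $C$ such that, if $(2+\varepsilon)n\ln n\le T\le n^\kappa$, then w.h.p. some equilibrium with slack has at most $\ln^Cn$ agents with leftover.*

*Proof sketch.* We apply Kakutani's theorem in a ball around $\beta^*$. Stability keeps the fixed point near the center, so few multipliers vanish. ∎

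**Theorem 3.** *There is a constant $C$ such that, if $n\ln^Cn\le T\le n^\kappa$, then w.h.p. an equilibrium exists.*

*Proof sketch.* Suppose that an agent always receives their favorite. Their presence raises the price of their own bundle by $\Omega(T)$. By stability, the rest of that price is almost independent of their tastes and deviates from the average by $\tilde O(\sqrt{nT})$. So they cannot spend less than the average. ∎

## 4 Conclusions and Future Work

In the markets studied here, exact spending requires more resource types than agents, even under equal budgets. For a neighborhood and a planning horizon of realistic size, leftover coupons are the typical outcome.

We expect exact equilibria to exist from $(2+\varepsilon)n\ln n$ types onward, but our estimates lose too many logarithms to prove this. It would also be interesting to treat more than two goods per type, and capacities that differ from expected demand.

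## Appendix

We use the Chernoff, Hoeffding and (scalar and matrix) Bernstein inequalities freely. We also use the Schur bound: $\|M\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

For $n/\ell^2\le T\le n^\kappa$, the following standard facts hold w.o.p.:

- $\|\chi\|=O(\sqrt n+\sqrt T)$, $\ \|S\|_\infty\lesssim\sqrt n$ and $\|S\|^2=(1+o(1))nT$.
- A constant fraction of the types have $|S_t|\ge\sqrt n$.
- Only $O(T/\ell^4)$ types have $|S_t|\le\sqrt n/\ell^4$.

The symbols $L,L_1,L_2,L_3$ denote sufficiently large powers of $\ell$, chosen in that order within each proof.

### A.1 Proof of Lemma 1

(a) Each type has total capacity $n$, so every agent holds exactly one unit of it. This gives the spending formula. Clearing gives $y^\top\mathbf 1=0$, and hence $\sum_ir_i=0$.

Let $\beta_i\ge0$ be the dual variable of the budget constraint, rescaled in the same way as $\delta$. Optimality gives compatibility. Leftover forces $\beta_i=0$, and then $y_i=\chi_i$.

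Since $\beta_i\ge0$, a nonzero $\chi_{it}-y_{it}$ has the sign of $d_t$. Writing $Z_{it}=|\chi_{it}-y_{it}|$, we obtain

$$a_i-r_i=\sum_t|d_t|Z_{it}\ge0,\qquad\sum_iZ_{it}=|S_t|,\qquad S_td_t\ge0.\tag{2}$$

(b) Put $x_{it\pm}=(1\pm y_{it})/2$ and $p_{t\pm}=c\max(\pm d_t,0)$. Agent $i$ spends $c(\|d\|_1+r_i)/2$. Choose $c>0$ so that the largest spending equals the budget. Every type has a free good of positive utility, so $x_i$ maximizes rescaled utility minus $(\beta_i/c)p^\top x_i$ under the physical constraints. Complementary slackness holds, so $x_i$ solves **IOP**. ∎

### A.2 Proof of Proposition 1

(a) Except with probability $8\big[(7/8)^{200}+25(7/8)^{199}\big]<10^{-9}$, each of the eight sign patterns is the row $\chi_i$ of at least two agents. Given an equilibrium, take two agents with $\chi_{it}d_t=-|d_t|$ for all $t$. Both satisfy $-\|d\|_1\le r_i\le a_i=-\|d\|_1$. They spend the same amount although their budgets differ, a contradiction.

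(b) In equilibrium $\bar p=\bar w$ and $r_i=2(w_i-\bar w)$. Since $p\ge0$, we also have $\|d\|_1\le2\bar w$. Hence
$$2\bar w\|q\|^2=\langle q,r\rangle\le\langle q,a\rangle\le2\bar w\,\|\chi^\top q\|_\infty .$$
Hoeffding's inequality and a union bound over types finish the proof. ∎

### A.3 Proof of Lemma 2

The quantity $\langle\chi_i,S\rangle-T$ is a sum of $(n-1)T$ independent signs. So $\Pr[\langle\chi_i,S\rangle\le3\eta T]\le\exp(-(1-3\eta)^2T/2n)$. For small $\eta$, a union bound gives the first claim.

For the second claim, fix a set $M$ of $\lfloor n^{1-\varepsilon/15}\rfloor$ agents and put $S'=\sum_{k\notin M}\chi_k$. W.o.p. $\|S'\|^2=(1+o(1))nT$ and $\|S'\|_\infty\lesssim\sqrt n$. Also w.o.p., $\langle\chi_i,S\rangle=\langle\chi_i,S'\rangle+(1+o(1))T$ for all $i\in M$.

We use Kolmogorov's lower bound [14, Lemma 8.1]. It states that if $x\to\infty$ and $x\|S'\|_\infty/\|S'\|\to0$, then, given $S'$,
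$$\Pr\big[\langle\chi_i,S'\rangle\le-x\|S'\|\big]\ge e^{-(1+o(1))x^2/2}.$$
Take $x^2=(2-\varepsilon/2)\ell$, so that $x\|S'\|\ge(1+3\eta)T$ for small $\eta$. Given $S'$, these events are independent over $i\in M$, and the expected number that occur is at least $n^{11\varepsilon/60-o(1)}$. Chernoff's bound gives the claim. ∎

### A.4 Proof of Lemma 3

Let $\Lambda=\ell^{C_0}$ and $W_j=n/\Lambda^j$. Let $J$ be the last index with $W_J\ge\Lambda^3$, and reset $W_{J+1}=0$. Exponents written $C$ do not depend on $C_0$, and $C_0$ is large compared with them. The symbol $\circ$ is the entrywise product. Put $U_{it}=\Psi(\delta_{it})$.

**Construction.** We define center matrices $\theta^j$, starting from $\theta^{-1}=\theta^0=0$. The $j$th *window* of entry $(i,t)$ has center $\Psi(\theta^{j-1}_{it})$ and radius $W_j$. Let $y^j_{it}$ be $1$, $-1$ or $0$ according as $U_{it}$ is above, below or inside this window. Let $G_j$ be the indicator matrix of the entries inside.

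Stage $j=0,\dots,J$ reveals $y^{j+1}$. Put

$$\xi^j=y^{j+1}-y^j+G_j\circ\big(\Psi(\theta^j)-\Psi(\theta^{j-1})\big)/W_j,\qquad N^j=\sum_{k<j}\xi^k .$$

Set $d^0=0$ and $\beta^0=0$. For $1\le j\le J$ define

$$d^j=N^{j\top}\mathbf 1,\qquad\beta^j=nN^jd^j/\|d^j\|^2,\qquad\theta^j=\beta^jd^{j\top}.$$

These definitions give

$$\textstyle\sum_i\beta_i^j=n,\qquad(N^j-\theta^j/n)^\top\mathbf 1=0,\qquad(N^j-\theta^j/n)\,d^j=0.\tag{3}$$

If $\theta^j$ is undefined, or some entry moves by more than $W_j/10$ from $\theta^{j-1}$, we declare failure and keep the old center from then on. The windows are therefore always nested. The reference triple is $(\beta^J,d^J,y^{J+1})$, and its gaps are nonzero almost surely.

Given the information available before stage $j$, the $U_{it}$ in $G_j$ are independent and uniform on their windows. This has two consequences.

First, the entries of $\xi^j$ are conditionally independent and centered. They are bounded by $2$ and supported on $G_j$.

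Second, each entry of $G_j$ survives into $G_{j+1}$ independently with probability $W_{j+1}/W_j$, wherever the new center lies. So **$G_j$ has exactly i.i.d. Bernoulli$(W_j/n)$ entries**. Hence w.o.p., for all $j\le J$:

- The column sums of $G_j$ are at most $2W_j$, and its row sums are at most $2W_jT/n$.
- The matrix $E_j=G_j/W_j-\mathbf 1\mathbf 1^\top/n$ has $\|E_j\|\lesssim\sqrt{T/(nW_j)}$, by matrix Bernstein.
- Each rectangle $A\times K$ contains at most $6|A||K|W_j/n+\ell^2(|A|+|K|)$ entries of $G_j$, by Chernoff and a union bound.

**The centers move slowly.** Suppose that there is no failure before stage $j$. Put $e=d^{j+1}-d^j=\xi^{j\top}\mathbf 1$. Hoeffding gives $\|e\|_\infty\le\ell^C\sqrt{W_j}$ w.o.p. Since $N^1$ has i.i.d. entries of variance $1-1/\Lambda$, it follows that $\|d^k\|_\infty\le\ell^C\sqrt n$ and $\|d^k\|^2=(1+o(1))nT$ for $1\le k\le j+1$.

The $i$th coordinate of $Nd$ changes at stage $j$ by

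$$\sum_t\big(\xi^j_{it}d^j_t+N^j_{it}e_t\big)+\sum_t\xi^j_{it}(e_t-\xi^j_{it})+\sum_t(\xi^j_{it})^2 .$$

The first sum is linear in $\xi^j$, and $|N^j_{it}|\le2\ell$. The second sum is linear in row $i$ of $\xi^j$ given the other rows. In both, the squared coefficients total at most $\ell^CW_jT$. The third sum is at most $8W_jT/n$. So w.o.p. the change is at most $\ell^CT\sqrt{W_j/n}$. For $j\ge1$, the relative change in $\|d\|^2$ is at most $\ell^C\sqrt{W_j/n}$. Therefore

$$\|\beta^{j+1}-\beta^j\|_\infty\le\ell^C\sqrt{W_j/n},\qquad\|\beta^{j+1}\|_\infty\le\ell^C .$$

Thus $\theta^{j+1}-\theta^j$ is a sum of two matrices $fg^\top$ with $\|f\|_\infty\|g\|_\infty\le\ell^C\sqrt{W_j}\le W_{j+1}/20$. By induction, w.o.p. there is no failure.

The same estimates apply with $G_1\circ\chi$ in place of $\xi^1$, and $N^1+G_1\circ\chi=\chi$. Hence

$$\|\beta^j-b\|_\infty=o(1),\qquad\|d^j-S\|_\infty=o(\sqrt n)\qquad(1\le j\le J).\tag{4}$$

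**(R2).** Summing the definition of $\xi^k$ gives

$$y^j=N^j-\sum_{k<j}G_k\circ\big(\Psi(\theta^k)-\Psi(\theta^{k-1})\big)/W_k .$$

By (1), $\Psi(\theta^k)-\theta^k$ has entries $\tilde O(1)$. By the Schur bound, deleting $\Psi$ changes each term by $\tilde O(\sqrt{T/n})$ in operator norm. Replacing $G_k/W_k$ by $\mathbf 1\mathbf 1^\top/n$ costs the same, because $\|E_k\circ fg^\top\|\le\|f\|_\infty\|g\|_\infty\|E_k\|$. The sum then telescopes:

$$\|y^j-N^j+\theta^{j-1}/n\|\lesssim\sqrt{T/n}\qquad(1\le j\le J+1).\tag{5}$$

Since $W_J\lesssim1$, also $\|\xi^J\|\lesssim\sqrt{T/n}$. So $y^*$ is within $\tilde O(\sqrt{T/n})$ of $N^J-\theta^J/n$. Now (3), with $\|\mathbf 1\|=\sqrt n$ and $\|d^*\|\lesssim\sqrt{nT}$, gives (R2).

**(R1).** Only the last bound remains. Choose $j$ with $W_j\lesssim\sqrt n$ so large that every $j$th window contains $0$. Then
$$\xi'=\chi-y^j-G_j\circ\Psi(\theta^{j-1})/W_j$$
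has conditionally independent centered entries supported on $G_j$. Its column sums are therefore $\tilde O(n^{1/4})$.

As above, $G_j\circ\Psi(\theta^{j-1})/W_j$ is within $\tilde O(n^{1/4}\sqrt{T/n})$ of $\theta^{j-1}/n$. With (5), this gives $\|S-d^j\|\lesssim n^{1/4}\sqrt T$. Finally, $\|d^*-d^j\|_\infty\lesssim n^{1/4}$.

**(R3).** An entry where $y^*$ and $\chi$ differ has $|\delta_{it}|\lesssim\sqrt n$. Chernoff gives the two counts. The norm bounds follow from the Schur bound and the bounds on $\chi$ and $S$.

**(R4).** For $j\le J$, the final center is within $W_j/5$ of the center of the $j$th window. So $|\gamma_{it}|\le W_j/2$ implies that $(i,t)$ lies in $G_j$. Apply the bounds for $G_j$ with the largest $j\le J$ such that $h\le W_j/2$, or with $j=0$ if there is none.

**(R5).** Since $\sum_ib_i=n$ and $\|b\|_\infty\le\ell^C$, at least $n/\ell^C$ agents have $b_i\ge3/4$. The matrix $G_1$ depends only on $|U|$, so it is independent of $\chi$. By Chernoff and (4), each column of $G_1$ has at least $W_1/\ell^C$ entries with $\beta^1_i\ge2/3$. Likewise, each row of $G_1$ has $\Omega(W_1T/n)$ entries with $|d_t^1|\ge\frac34\sqrt n$. These conditions are known before stage 1. By (4) they imply the conditions on $\beta^*_i$ and $d^*_t$ in (R5), with $\operatorname{sign}d^*_t=\operatorname{sign}d_t^1$ for the second kind.

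Put $L_0=4W_J$, and take the smallest $j\ge1$ with $4W_j\le h$. Then $W_j\gtrsim h$. The entries above survive to $G_j$ independently with probability $W_j/W_1$. At stage $j$, each survivor leaves on a prescribed side independently with probability at least $1/4$. That side is the sign of $\gamma_{it}$, and $|\gamma_{it}|\le4W_j$ by (1). Chernoff's bound finishes the proof. ∎

### A.5 Proof of Lemma 4

Since $r=r^*+y^*\Delta d-(y^*-y)d$, properties (R2) and (R3) give

$$\sum_{i,t}\Delta\beta_i\,d_t\,(y^*_{it}-y_{it})\le\tilde O\big(TX(1+Y+R)\big).\tag{6}$$

The threshold of entry $(i,t)$ has moved by $\tau_{it}=\Delta\beta_id_t+\beta_i^*\Delta d_t$. If $y_{it}\ne y^*_{it}$, then $|\gamma_{it}|\le|\tau_{it}|$, and $y^*_{it}-y_{it}$ has the sign of $\tau_{it}$.

**Negative terms.** In a negative term of (6), $\Delta\beta_id_t$ and $\tau_{it}$ have opposite signs. Both are then at most $|\beta_i^*\Delta d_t|$ in absolute value. By (R4), the negative terms have total size $\lesssim\sum_t|\Delta d_t|(|\Delta d_t|+1)\lesssim T(1+Y)^2$.

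**Positive terms.** Put $h_i=\min(\sqrt n|\Delta\beta_i|,n)/16$. Agents with $h_i<L(1+Y)$ contribute $\lesssim(1+Y)^2$ to $X^2$. Group the others dyadically, so that $h\le h_i<2h$ with $h\ge L(1+Y)$. Put

$$K=\big\{t:|\Delta d_t|\ge\min(h/\|\beta^*\|_\infty,\sqrt n/4)\big\},\qquad\text{so that}\qquad|K|\lesssim\frac{TY^2}{\min(h^2,n)}.$$

For agent $i$, take the $\gtrsim hT/n$ entries given by (R5) with $\sigma=\operatorname{sign}\Delta\beta_i$. If such an entry has $t\notin K$, then $\tau_{it}$ has the sign of $\gamma_{it}$ and $|\tau_{it}|\ge3h$. So $y_{it}=-y^*_{it}$, and its term in (6) is at least $\sqrt n|\Delta\beta_i|/2$.

Call $i$ *blocked* if at least half of these entries have $t\in K$. An unblocked agent contributes $\gtrsim T|\Delta\beta_i|\min(|\Delta\beta_i|,\sqrt n)$ to the positive terms. For the set $A$ of blocked agents at scale $h$, (R4) gives

$$|A|hT/n\lesssim|A||K|h/n+|A|+|K|.$$

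The first two terms on the right are absorbed, because $L$ is large and $Y\le n^{0.49}$. Thus $|A|\lesssim nY^2/(h\min(h^2,n))$. For $h>n/32$ this forces $A=\emptyset$. Otherwise $\sum_{i\in A}\Delta\beta_i^2\lesssim|A|h^2/n\lesssim Y^2$.

Summing over the $O(\ell)$ scales,

$$X\min(X,\sqrt n)\le\sum_i|\Delta\beta_i|\min(|\Delta\beta_i|,\sqrt n)\lesssim X(1+Y+R)+(1+Y)^2 .$$

If $X\ge1+Y$, divide by $X$. Otherwise the claim is immediate. ∎

### A.6 Proof of Lemma 5

For dyadic $h$ between $L_3\sqrt{1+X}$ and $n^{0.99}$, put
$$K_h=\{t:\Delta d_t\ge h,\ |c_t^*|\le h/L_1\}.$$
We show that

$$h^2|K_h|\lesssim n(1+X)^{3/2}+X^4,\qquad\text{and }K_h=\emptyset\text{ at the top scale.}\tag{7}$$

This suffices, for the following reasons. Negative $\Delta d_t$ are symmetric. Types below the bottom scale contribute $\lesssim T(1+X)$ to $\|\Delta d\|^2$. Types excluded by the condition on $c^*_t$ contribute $\lesssim\|c^*\|^2\lesssim T$ per scale, and by (R3) none is excluded at the top scale. Finally, $n\lesssim T$ and $X^4\le n(1+X)^{1.96}$.

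Every $t\in K_h$ satisfies

$$\sum_i(y^*_{it}-y_{it})\le h/L_1+1.\tag{8}$$

**Case 1: $h\le L_3(1+X)^{3/2}$.** Round $\beta$, $\beta^*$ and $d^*_t$ to multiples of $n^{-3}$, obtaining $f$, $g$ and $x$. Since $\beta\ge0$, the left side of (8) is at least

$$D_t=\sum_i\big[\operatorname{sign}(\delta_{it}-g_ix-1)-\operatorname{sign}(\delta_{it}-f_i(x+h)+1)\big].$$

Regard $f,g,x,h$ as fixed. We have $\sum_i\beta_i=\sum_i\beta^*_i=n$, $\ \|f\|^2+\|g\|^2\lesssim n$ and $|x|\lesssim\sqrt n$. So (1) gives

$$\mathbb ED_t=h+\tilde O(1+h^2/n)\ge3h/4,\qquad\operatorname{Var}D_t\lesssim X+h .$$

By Bernstein, $\Pr[D_t\le h/2]\le e^{-z}$ with $z\gtrsim h^2/(X+h)$, and $z\ge\ell^2$ when $L_3$ is large.

Columns are independent, and there are polynomially many pairs $(t,x)$. So the probability that $k$ columns each have $D_t\le h/2$ for some $x$ is at most $e^{-kz/2}$. A union bound over the $e^{O(n\ell)}$ choices of $(f,g,h)$ gives $|K_h|\lesssim n/z$ w.o.p. Thus $h^2|K_h|\lesssim n(X+h)\lesssim n(1+X)^{3/2}$.

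**Case 2: $h>L_3(1+X)^{3/2}$.** This case includes the top scale. The threshold of an entry has moved by $\Delta\beta_id_t^*+\beta_i\Delta d_t$. Call the entry *disturbed* if

$$\text{(i)}\ \ |\gamma_{it}|\le|\Delta\beta_i|\,\|d^*\|_\infty,\qquad\text{or}\qquad\text{(ii)}\ \ |\Delta\beta_i|\ge\tfrac14\ \text{ and }\ |\gamma_{it}|\le h .$$

For $t\in K_h$, undisturbed entries contribute nonnegatively to (8). An undisturbed entry with $\beta^*_i\ge\frac12$ and $0<\gamma_{it}\le h/16$ contributes $2$. By (R5) and the choice of $L_1$, each column of $K_h$ must have $\gtrsim h$ disturbed entries.

We count the disturbed entries in these columns using (R4).

- Agents with $|\Delta\beta_i|\|d^*\|_\infty\le h/L_2$ give $\lesssim|K_h|(h/L_2+1)$ entries of kind (i).
- For dyadic $k>h/L_2$, this product lies in $(k/2,k]$ for $\lesssim nX^2/k^2$ agents. They give $\lesssim|K_h|X^2/k+nX^2/k^2+|K_h|$ entries of kind (i). There are $O(\ell)$ such $k$.
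- Kind (ii) involves at most $16X^2$ agents and gives $\lesssim|K_h|X^2h/n+X^2+|K_h|$ entries.

We have $h\ge L_3(1+X)$ and $X^2\le n^{0.98}$. So for large $L_2$ and $L_3$, all terms containing $|K_h|$ are absorbed by the lower bound. This leaves

$$h|K_h|\lesssim nX^2/h^2+X^2 .$$

If $h\le\sqrt n$, then $h^2|K_h|\lesssim nX^2/h\lesssim n\sqrt{1+X}$. If $h>\sqrt n$, then $h|K_h|\lesssim X^2$. In that case $K_h$ is empty unless $h\lesssim X^2$, and $h^2|K_h|\lesssim X^4$. This proves (7). ∎

### A.7 Proof of Lemma 6

We need two uniform estimates, both valid w.o.p.

**(U1)** *There is $c>0$ such that, for every $d$ with at most $n/\ell^2$ nonzero entries, at least $cn$ agents have $\langle\chi_i,d\rangle\le-\|d\|/2$. This holds for all $T\le2n\ell$.*

For one agent, the probability is at least $3/32$ by Paley–Zygmund and symmetry. Halfspaces with such sparse normals cut at most $\Pi=e^{O(n/\ell)}$ subsets from any $2n$ points. By the Vapnik–Chervonenkis inequality [15], the probability that some empirical frequency deviates by $\tau$ is at most $4\Pi e^{-n\tau^2/8}$. Take $\tau=1/32$.

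**(U2)** *Put $P_{it}=\Psi(\beta_i|d_t|)/n$. For every compatible triple with $\beta\ge0$ and every rectangle $Q$, the sums over $Q$ satisfy*

$$P(Q)\lesssim Z(Q)+n,\qquad|Z(Q)-P(Q)|\lesssim\sqrt{nZ(Q)}+n .$$

Fix the signs and zeros of $\beta$ and $d$. The integers $\lfloor nP_{it}\rfloor$ are then determined by the position of $(\log\beta,\log|d|)$ relative to $n^2T$ hyperplanes. Counting signs and rectangles as well, there are $e^{\tilde O(n)}$ patterns. For each pattern, $Z(Q)$ lies between two sums of independent $\{0,2\}$-valued variables whose means are within $T$ of $P(Q)$. Bernstein and a union bound give $|Z(Q)-P(Q)|\lesssim\sqrt{nP(Q)}+n$, which implies (U2).

Now take an equilibrium with slack whose leftover set $V$ has size $v\le n^{0.1}$. Since $S\ne0$, we have $d\ne0$. Outside $V$ the vector $r$ is constant, on $V$ it equals $a$, and its sum is zero. Hence

$$\|r\|_1\le2\|a_V\|_1,\qquad\|r\|\le2\|a_V\|.\tag{9}$$

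Rescale so that $\|d\|=n$. Then $\|a\|\lesssim n^{1.5}$ and $\|r\|_1\lesssim n^{1.55}$. By (2), the entries of $Z$ total $\tilde O(n^{1.5})$. So every error in (U2) is $\tilde O(n^{1.25})$.

**Step 1: many prices have size about $\sqrt n$.** We claim that

$$\sum_ia_i=\sum_t|S_t||d_t|\gtrsim n^2.\tag{10}$$

Split $d=d'+d''$, where $d'$ keeps the types with $|S_t|\le\sqrt n/\ell^4$ or $|d_t|\ge\ell^2\sqrt n$. There are at most $n/\ell^2$ such types.

If $\|d''\|\ge n/\ell$, the sum in (10) is at least $\|d''\|^2/\ell^6$. Otherwise, (U1) gives $\|a\|_1\ge\|\chi d'\|_1-\sqrt n\|\chi\|n/\ell=\Omega(n^2)$. Since $a\ge r$ and $\sum_ir_i=0$, we have $\sum_ia_i\ge\|a\|_1-\|r\|_1$. This proves (10).

It follows that $\|d\|_1\gtrsim n^{1.5}$. By Cauchy–Schwarz, the set $K_0=\{t:|d_t|>\|d\|_1/2T\}$ has $\gtrsim n$ types. Each has $|d_t|\gtrsim\sqrt n$.

**Step 2: most prices are proportional to $S$.** Put $H=\{i:\beta_i>n^{0.1}\}$ and $s=\sum_{i\in H}\min(\beta_i,\sqrt n)$. If $H\neq\emptyset$, then (U2) and (2) give

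$$s\sqrt n\lesssim P(H\times K_0)\lesssim n^{-1/2}\sum_{i\in H}(a_i-r_i)+n\lesssim n\sqrt{|H|}.$$

Since $|H|\le s/n^{0.1}$, we get $s\lesssim n^{0.9}$. Row $i$ of $P$ sums to at most $\min(\beta_i\|d\|_1/n,T)$. Therefore $P(H\times[T])\lesssim s\sqrt n\lesssim n^{1.4}$.

Put $K=\{t:|d_t|>n^{0.55}\}$, so that $|K|\le n^{0.9}$ and $\|d_K\|_1\le n^{1.45}$. For $i\notin H$ and $t\notin K$, (1) gives $P_{it}=(1+O(n^{-0.35}))\beta_i|d_t|/n$.

Let $m=\sum_{i\notin H}\beta_i/n$ and $e=md-S$. Apply (U2) separately to the columns outside $K$ where $Z-P$ has positive sum and to those where it has negative sum. With (2), this gives

$$\sum_{t\notin K}|e_t|\lesssim n^{1.4}.\tag{11}$$

Both $\sum_{t\notin K}|S_t|$ and $\sum_{t\notin K}|d_t|$ equal $n^{1.5}$ up to logarithmic factors. Hence $1\lesssim m\lesssim1$, and $\|e\|_1\lesssim n^{1.45}$.

**Step 3: expensive favorites force large multipliers.** By (2), the types in $K$ contribute $\lesssim n^{1.95}$ to $\sum_i(a_i-r_i)$. For the other types, integrate (U2) over the level sets of $|d_t|$ and use $\sum_t|d_t|P_{it}\le n\beta_i$. For every set $A$ of agents we obtain

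$$\sum_{i\in A}a_i\le n\sum_{i\in A}\beta_i+\tilde O(n^{1.95}).\tag{12}$$

Take $A=\{i:\beta_i\le1/L\}$. By (10) and $\|a\|\lesssim n^{1.5}$, there are $\gtrsim n$ agents with $\beta_i>1/L$.

**Step 4: no price is extremely large.** For a type $t$ and a sign $\sigma$, put $B=\{i:0<\sigma\delta_{it}\le n^{0.96}\}$ and $\chi_B=\sum_{i\in B}\chi_i$. The set $B$ depends only on column $t$. So w.o.p., for all $(t,\sigma)$,

$$|B|=\Theta(n^{0.96}),\qquad|(\chi_B)_k|\lesssim n^{0.48}\ \ (k\ne t),\qquad\langle\chi_B,S\rangle\ge T|B|/2 .$$

The last bound holds because the terms $(\chi_B)_kS_k$ with $k\neq t$ are independent given $B$, with mean $|B|$ and subexponential scale $O(\sqrt{n|B|})$.

Take $t\in K$ and $\sigma=\operatorname{sign}d_t$. Then $(\chi_B)_te_t\ge0$, and so

$$m\sum_{i\in B}a_i=\langle\chi_B,S+e\rangle\ge T|B|/2-\tilde O(n^{1.93})\gtrsim n^{1.96}.$$

Agents of $B$ with $\beta_i|d_t|>n^{0.96}$ have $Z_{it}=2$. By (2) there are $\lesssim\sqrt n$ of them, so they contribute $\lesssim n^{1.75}$ to this sum. Applying (12) to the other agents of $B$ gives $n^{1.96}\lesssim n^{2.92}/|d_t|$. Thus $|d_t|\lesssim n^{0.96}$.

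**Step 5: conclusion.** By Step 3 and $|d_t|\le n$, column $t$ of $P$ sums to $\gtrsim|d_t|$. So (U2) gives
$$\|d_K\|_1\lesssim\sum_{t\in K}|S_t|+n\lesssim n^{-0.05}\|d_K\|_1+n,$$
and hence $\|d_K\|_1\lesssim n$. With (11) and Step 4, $\|e\|^2\lesssim n^{0.55}n^{1.4}+n^{0.96}n\lesssim n^{1.96}$. ∎

### A.8 Proof of Theorem 1

With equal budgets, an agent with $r_i<0$ spends less than the average and so has leftover. Suppose first that $T<n/\ell^2$. W.h.p. $S\ne0$, so $d\ne0$. By (U1), at least $cn$ agents have $r_i\le a_i<0$.

Now let $T\ge n/\ell^2$, and suppose that the leftover set $V$ has size $v<n^{\varepsilon/15}$. Write $a=r^*+(\chi-y^*)d^*+\chi\Delta d$. By (R1) and (R3), the middle vector has entries $\tilde O(T)$. So (9) and (R2) give $\|r\|\lesssim T(1+\sqrt v+Y)$, under any rescaling of $(\beta,d)$. Whenever $Y\le n^{0.49}$, Lemma 4 with $R=\|r\|/T$ therefore gives

$$\min(X,\sqrt n)\lesssim1+\sqrt v+Y.\tag{13}$$

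Rescale as in Lemma 6. Then $Y\lesssim n^{0.48}$ by (R1), and $X\lesssim n^{0.48}$ by (13). Thus $\sum_i\beta_i=n(1+\tilde O(n^{-0.02}))$. Rescaling once more so that $\sum_i\beta_i=n$ keeps $X,Y\lesssim n^{0.48}$.

Lemma 5 and (13) now give $X\lesssim1+\sqrt v+(1+X)^{0.98}$, so $X^2\lesssim1+v\lesssim n^{\varepsilon/15}$. On the other hand, Lemma 2 and (R1) give $n^{2\varepsilon/15}$ agents with $\beta^*_i\le-\eta$. Since $\beta\ge0$, we get $X^2\ge\eta^2n^{2\varepsilon/15}$, a contradiction. ∎

### A.9 Proof of Theorem 2

By Lemma 2 and (R1), w.h.p. $\min_i\beta_i^*\ge\eta$. Let

$$\mathcal B=\Big\{\beta\ge0:\ \sum_i\beta_i=n,\ \|\beta-\beta^*\|\le n^{0.1}\Big\}.$$

For $\beta\in\mathcal B$, let $d_t(\beta)$ be the midpoint of the two middle values of $\delta_{it}/\beta_i\in[-\infty,\infty]$. Only $O(n^{0.2})$ coordinates of $\beta$ can vanish, so $d(\beta)$ is finite and continuous.

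Consider the matrices $y$ that are compatible with $(\beta,d(\beta))$ and satisfy $y^\top\mathbf 1=0$. They form a nonempty compact convex set, and this correspondence has a closed graph. Apply Kakutani's theorem to

$$(\beta,r)\longmapsto\operatorname*{arg\,max}_{\beta'\in\mathcal B}\langle\beta',r\rangle\ \times\ \{y\,d(\beta):y\text{ as above}\}.$$

We obtain a triple in which $\beta$ maximizes $\langle\cdot,r\rangle$ over $\mathcal B$. Since $\beta^*\in\mathcal B$, we have $\langle\Delta\beta,r\rangle\ge0$.

Lemma 5 gives $Y\lesssim(1+X)^{0.98}$. Lemma 4 with $R=0$ then gives $X,Y\lesssim1$. In particular $d\ne0$, and the ball constraint is inactive. So $\beta$ maximizes $\langle\cdot,r\rangle$ over the whole simplex, and Lemma 1(b) applies. Agents with leftover have $\beta_i=0$, so there are at most $X^2/\eta^2\lesssim1$ of them. ∎

### A.10 Proof of Theorem 3

Take the triple constructed in A.9. If anyone has leftover, then $r$ is not constant. Since $\sum_kr_k=0$, some agent $i$ has $\beta_i=0$ and $a_i=r_i<0$. We show that w.h.p. $\beta_i=0$ implies $a_i>0$.

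**Removing agent $i$.** Let $(\beta^\dagger,d^\dagger)$ be the reference outcome for the other $n-1$ agents. It is independent of row $i$. Lemmas 2–5 hold for all $n$ such systems simultaneously w.o.p., and in particular $\beta^\dagger\ge0$.

Multiply the remaining rows of $\delta$ and coordinates of $\beta$ by $(n-1)/n$. This gives the normalization for $n-1$ agents and a compatible triple $(\beta',d,y_{-i})$ whose column sums are $\pm1$. With $\mu=\max_kr_k$,

$$\langle\beta'-\beta^\dagger,r_{-i}\rangle=\sum_{k\ne i}\beta^\dagger_k(\mu-r_k)\ge0 .$$

Applying (R1) to both references gives $\|d-d^\dagger\|\lesssim n^{1/4}\sqrt T$. Lemma 4 gives $\|\beta'-\beta^\dagger\|\lesssim n^{1/4}$. Lemmas 4 and 5 together improve this to $\|\beta'-\beta^\dagger\|\lesssim1$.

Let $z_t(\beta)$ be the median of the $n-1$ values $\delta_{kt}/\beta_k$ with $k\ne i$. Let $g_t(\beta)$ be its distance to the nearest other such value. Agent $i$'s own value is infinite, with sign $\chi_{it}$. So $z_t$ is an endpoint of the middle interval of all $n$ values, and

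$$\chi_{it}(d_t-z_t)\ge g_t/2.\tag{14}$$

The triple $(\beta',z,y_{-i})$ is also compatible. Lemma 5 therefore gives $\|z-d^\dagger\|\lesssim\sqrt T$.

**A finite family.** Round $\beta$ down to multiples of $n^{-3\kappa-6}$, obtaining $\tilde\beta$. W.h.p. all $|\delta_{kt}|\ge n^{-\kappa-2}$. So after clipping at $\pm n^{\kappa+1}$, each value $\delta_{kt}/\beta_k$ moves by at most $1/n$. The medians lie well inside this range. Hence $z_t$ and $\min(g_t,1)$ move by at most $2/n$.

There are $e^{O(n\ell)}$ possible grid vectors $\tilde\beta$, each with sum at most $n$ and finite medians. Fix one. If $g_t(\tilde\beta)<1/8$, then some value $\delta_{kt}/\tilde\beta_k$ lies within $1/8$ of one of the two middle values of the other $n-2$. That value has density at most $\tilde\beta_k/2n$, so this event has probability at most $1/4$.

The types are independent. So, except with probability $e^{-T/8}$, at least $T/2$ types have $g_t(\tilde\beta)\ge1/8$. Since $T\ge n\ell^3$, this holds w.o.p. for all grid vectors and all $i$. By (14),

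$$\langle\chi_i,d-z\rangle\ge T/40 .$$

For each fixed grid vector, $z(\tilde\beta)$ and $d^\dagger$ are independent of $\chi_i$. Hoeffding and the same union bound give, w.o.p.,

$$|\langle\chi_i,z(\tilde\beta)-d^\dagger\rangle|\lesssim\sqrt n\,\|z(\tilde\beta)-d^\dagger\|,\qquad|\langle\chi_i,d^\dagger\rangle|\lesssim\|d^\dagger\|\lesssim\sqrt{nT}.$$

Combining these estimates,

$$a_i=\langle\chi_i,d\rangle\ge T/40-2T/n-\tilde O(\sqrt{nT}).$$

This is positive when $T\ge n\ell^C$ and $C$ is large enough. So no agent has leftover, and the outcome is an equilibrium. ∎
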